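\documentclass[a4paper,11pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\sft}{\mathsf{t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Lin}{\mathsf{Lin}}
\newcommand{\Odd}{\mathsf{Odd}}
\newcommand{\Conv}{\mathsf{Conv}}
\newcommand{\Conc}{\mathsf{Conc}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sN}{\mathsf{N}}
\DeclareMathOperator{\ext}{ext}

\title[Closed classes of Shapley operators]{Composition-closed classes of Shapley operators and application to $p$-harmonic measure}
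\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine all the classes of payment-free Shapley operators that contain the toss of a fair coin and are stable under composition and limits.
Apart from the full class and the classes of linear, convex, concave and odd operators, there are just two infinite chains.
The resulting lattice is the one found by Post for nonconstant monotone Boolean functions.
This follows from a theorem describing, for any weak Minkowski norm, the functions that can be built from nonexpansive linear forms with a prescribed family of operations.
We apply these results to random-turn games, to risk measures, and to the $p$-Laplace equation in the half-plane.
For $p\neq2$, we show that the $p$-harmonic measures of partitions of the line approximate every self-dual capacity, and that three null sets suffice to cover the line, which sharpens a theorem of Llorente, Manfredi and Wu.
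\end{abstract}

\maketitle

\section{Introduction}

The value of a zero-sum stochastic game with $n$ states is obtained by iterating its \emph{Shapley operator}, a self-map of $\R^n$ that is monotone and additively homogeneous.
If nothing is paid before the play stops, as in Everett's recursive games~\cite{Eve57}, the operator is also positively homogeneous, and it is called \emph{payment-free}.
Kolokoltsov~\cite{Kol92} proved that every map with the first two properties comes from a game.
Akian, Gaubert and Hochart~\cite{AGH18} settled the payment-free case: each coordinate of a map with the three properties has the form
\[
  f(x)=\min_{a\in A}\;\max_{b\in B_a}\;\sum_{j=1}^n P^{ab}_j x_j \enspace ,
\]
where the vectors $P^{ab}$ are stochastic, and it is a limit of such expressions with finite action sets.
Thus three moves, namely a choice by Min, a choice by Max and the toss of a coin, generate all payment-free operators by composition and passage to the limit.

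It is natural to ask what other sets of moves generate.
The coin alone gives the linear operators of Markov chains, and the coin together with one player gives the convex or concave operators of Markov decision processes.
But a position may also be decided by a vote, or by a player drawn at random as in Richman games and tug-of-war~\cite{LLPSU99,PSSW09}, or it may be evaluated by a quantile.
In fact, any payment-free operator can serve as a move.
What are all the classes of operators that arise in this way?

For Boolean functions, the classes stable under composition were listed by Post~\cite{Pos41}.
For real nonexpansive functions, the results we know of concern specific generators, such as the minimum and the maximum in~\cite{AGH18} and in the work of Anil, Lucas and Grosse on Lipschitz neural networks~\cite{ALG19}.
In decision theory, Chandrasekher, Frick, Iijima and Le~Yaouanq~\cite{CFIL22} introduced a hierarchy of conditions on payment-free functions, called $k$-ambiguity aversion, and characterized them in terms of minimax representations.

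We first prove a representation theorem on an arbitrary topological vector space (Theorem~\ref{thm:Rep}).
It says that a function can be approximated using the coin and given moves exactly when it satisfies those weighted nonexpansiveness inequalities that the moves satisfy.
We then answer the question above (Theorem~\ref{thm:Post}).
The proper classes are defined by linearity, convexity, concavity, oddness, the conditions of~\cite{CFIL22}, and their duals.
Each of them is generated by the coin and by deterministic moves from Post's list.

One consequence is that any nonlinear odd move generates, with the coin, all odd operators.
This applies to the $p$-Laplace equation, which governs tug-of-war with noise~\cite{PS08}.
Starting from a construction of Wolff~\cite{Wol07} and Lewis~\cite{Lew88}, Llorente, Manfredi and Wu~\cite{LMW05} showed that, for $p\neq2$, the boundary of the half-plane is covered by finitely many sets of $p$-harmonic measure zero; see~\cite{ALV20} for the disk.
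We deduce from the classification that every odd payment-free function can be approximated by coloring the boundary (Theorem~\ref{thm:pHarm}).
Hence the $p$-harmonic measures of partitions approximate every self-dual capacity (Corollary~\ref{coro:Capacity}), and three null sets suffice for every $p\neq2$ (Corollary~\ref{coro:Three}).

\section{Preliminary results}

Let $V$ be a real topological vector space.
As in~\cite{AGH18}, a \emph{weak Minkowski norm} is a convex and positively homogeneous function $q:V\to\R$, and $f:V\to\R$ is \emph{nonexpansive} with respect to $q$ if $f(x)-f(y)\leq q(x-y)$ for all $x,y$.
We always take $q$ continuous, and we write $P$ for the set of linear forms $\ell\leq q$.
By~\cite[Lemmas~3.1 and~3.3]{AGH18},
\begin{equation}
  \label{eq:Support}
  q(x)=\sup_{\ell\in\ext P}\ell(x) \enspace ,
\end{equation}
where $\ext P$ is the set of extreme points of $P$.

On $\R^n$, we denote by $\|\cdot\|$ the sup-norm, by $e_1,\dots,e_n$ the canonical basis, and by $e$ the sum of these vectors.
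We consider the following properties of $f:\R^n\to\R$:
\begin{align*}
  & x\leq y\implies f(x)\leq f(y) \enspace ; \tag{\textsf{M}}\label{eq:M}\\
  & f(x+re)=f(x)+r, \quad r\in\R \enspace ; \tag{\textsf{AH}}\label{eq:AH}\\
  & f(rx)=rf(x), \quad r\geq0 \enspace . \tag{\textsf{H}}\label{eq:H}
\end{align*}
We call $f$ a \emph{Shapley function} if it satisfies \eqref{eq:M} and \eqref{eq:AH}, and a \emph{payment-free function} if it also satisfies \eqref{eq:H}.
These are the coordinates of the operators discussed in the introduction.
The Shapley functions are precisely the functions nonexpansive with respect to $\sft(x):=\max_jx_j$, see~\cite[Sect.~2]{AGH18}.
In particular, pointwise convergence of Shapley functions is locally uniform.

A \emph{closed class} is a set $\cC$ of Shapley functions, in any numbers of variables, that contains the coordinate functions $x\mapsto x_j$ and is stable under
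\begin{itemize}
  \item composition, $(g,f_1,\dots,f_k)\mapsto g(f_1,\dots,f_k)$;
  \item changes of the unit of payment, $f\mapsto r^{-1}f(r\,\cdot)$ with $r>0$;
  \item pointwise limits.
\end{itemize}
The second requirement is void for payment-free functions.
We say that $\cC$ \emph{has chance} if it contains the \emph{coin} $(x_1+x_2)/2$.
It then contains all the linear Shapley functions.
For a set $\cG$ of Shapley functions, $[\cG]$ denotes the smallest closed class with chance that contains $\cG$.
Its elements are the limits of finite compositions of coordinate functions, coins and rescaled elements of $\cG$.

Given $\lambda\in\R^m$, we say that $f:V\to\R$ is \emph{$\lambda$-nonexpansive} with respect to $q$ if
\[
  \sum_{i=1}^m\lambda_if(x^i)\leq q\Big(\sum_{i=1}^m\lambda_ix^i\Big) \enspace , \quad \forall x^1,\dots,x^m\in V \enspace .
\]
Nonexpansiveness is the case $\lambda=(1,-1)$, and zero entries of $\lambda$ play no role.
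For Shapley functions we always take $q=\sft$.
We denote by $\Lambda(\cG)$ the set of vectors $\lambda$, of any length, such that all the elements of $\cG$ are $\lambda$-nonexpansive.

Finally, $f:\R^n\to\R$ \emph{preserves} a set $C\subset\R^m$ if $(f(x^1),\dots,f(x^m))\in C$ whenever the matrix with rows $x^1,\dots,x^m$ has all its columns in $C$.

\begin{lemma}
  \label{lem:Half}
  Let $\lambda\in\R^m\setminus\{0\}$ and let $f$ be nonexpansive with respect to $q$.
  Then $f$ is $\lambda$-nonexpansive if, and only if,
  \begin{equation}
    \label{eq:Zero}
    \sum_i\lambda_ix^i=0\implies\sum_i\lambda_if(x^i)\leq0 \enspace .
  \end{equation}
  A Shapley function has this property if, and only if, it preserves the half-space $\{u\in\R^m\mid\lambda\cdot u\leq0\}$.
\end{lemma}

\begin{proof}
  Condition~\eqref{eq:Zero} is clearly necessary.
  Assume that it holds and that, say, $\lambda_1\neq0$.
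  Given $x^1,\dots,x^m$, set $z=\sum_i\lambda_ix^i$ and $y=x^1-z/\lambda_1$.
  Then $\lambda_1f(y)+\sum_{i\geq2}\lambda_if(x^i)\leq0$.
  Nonexpansiveness gives $\lambda_1(f(x^1)-f(y))\leq q(z)$ for either sign of $\lambda_1$, and we add the two inequalities.
  For $q=\sft$, preservation of the half-space follows from $\lambda$-nonexpansiveness and implies~\eqref{eq:Zero}.
\end{proof}

The Shapley functions preserving a given closed convex cone form a closed class with chance.
Lemma~\ref{lem:Half} therefore gives $\Lambda([\cG])=\Lambda(\cG)$.

\section{Representation theorems}

We show in this section that $\Lambda(\cG)$ determines $[\cG]$, and we deduce the list of classes.

\subsection{Representation of nonexpansive functions by prescribed moves}

Describing a class by the sets it preserves is a classical method of universal algebra~\cite{Gei68,BKKR69}.
The next lemma shows that, for convex sets and Shapley functions, only half-spaces matter.

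\begin{lemma}
  \label{lem:Invariant}
  Let $\cC$ be a closed class, and let $C\subset\R^m$ be a nonempty closed convex set preserved by all its elements.
  Then $C$ is an intersection of half-spaces $\{u\mid\lambda\cdot u\leq r\}$ with $\lambda\in\Lambda(\cC)$.
\end{lemma}

\begin{proof}
  Call a set \emph{invariant} if every element of $\cC$ preserves it.
  Translates of an invariant set are invariant by~\eqref{eq:AH}, and so are its positive multiples, because $\cC$ is stable under changes of unit.
  Its projection $\pi_I$ on a set $I$ of coordinates is invariant, as one sees by lifting the columns.
  Increasing unions and closures of invariant sets are invariant too.
  Hence, for every $u\in C$, the tangent cone
  \[
    T_u:=\overline{\textstyle\bigcup_{r>0}r(C-u)}
  \]
  is invariant.

  Suppose first that $C$ has nonempty interior.
  By~\cite[Th.~18.8]{Roc70}, $C$ is the intersection of its supporting half-spaces at those boundary points $u$ where the supporting hyperplane is unique.
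  If $\lambda$ is an outer normal at such a point, then $T_u=\{v\mid\lambda\cdot v\leq0\}$, and $\lambda\in\Lambda(\cC)$ by Lemma~\ref{lem:Half}.

  In general, take $u$ in the relative interior of $C$.
  Then $W:=T_u$ is an invariant linear subspace, and $u+W$ is the affine hull of $C$.
  Choose $I$ such that $\pi_I:W\to\R^I$ is bijective.
  For $i\notin I$, the set $\pi_{I\cup\{i\}}(W)$ is an invariant hyperplane.
  Write its equation as $\lambda^i\cdot v=0$, where $\lambda^i\in\R^m$ is supported by $I\cup\{i\}$ and $\lambda^i_i=1$.
  Every element of $\cC$ satisfies~\eqref{eq:Zero} for $\lambda^i$ and for $-\lambda^i$, so $\pm\lambda^i\in\Lambda(\cC)$.
  These equations define $W$, and thus $u+W$ is an intersection of half-spaces of the required form.
  Finally,
  \[
    C=(u+W)\cap\pi_I^{-1}(\pi_I(C)) \enspace ,
  \]
  and the first case applies to $\pi_I(C)$, which is closed, convex, invariant, and has nonempty interior in $\R^I$.
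\end{proof}

\begin{theorem}
  \label{thm:Rep}
  Let $\cG$ be a set of Shapley functions and let $q$ be a continuous weak Minkowski norm on $V$.
  For $f:V\to\R$, the following are equivalent:
  \begin{itemize}
    \item[(i)] $f$ is $\lambda$-nonexpansive with respect to $q$ for every $\lambda\in\Lambda(\cG)$;
    \item[(ii)] on every compact subset of $V$, $f$ is a uniform limit of functions $g(\ell_1,\dots,\ell_n)$ with $n\geq1$, $g\in[\cG]$ and $\ell_1,\dots,\ell_n\in P$.
  \end{itemize}
  The forms $\ell_j$ can be taken in $\ext P$.
  In particular, a Shapley function belongs to $[\cG]$ if, and only if, it is $\lambda$-nonexpansive for every $\lambda\in\Lambda(\cG)$.
\end{theorem}

\begin{proof}
  Let $h=g(\ell_1,\dots,\ell_n)$ be as in (ii), and let $\lambda\in\Lambda(\cG)=\Lambda([\cG])$.
  Then
  \[
    \sum_i\lambda_ih(x^i)\leq\max_j\,\ell_j\Big(\sum_i\lambda_ix^i\Big)\leq q\Big(\sum_i\lambda_ix^i\Big) \enspace .
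  \]
  This passes to the limit, so (ii) implies (i).

  Assume (i).
  Let $\mathcal F$ be the set of functions $h$ as above with all $\ell_j\in\ext P$.
  It contains $\ext P$, and $g(h_1,\dots,h_k)\in\mathcal F$ whenever $g\in[\cG]$ and $h_1,\dots,h_k\in\mathcal F$.
  Fix $x^1,\dots,x^m\in V$ and let $C$ be the closure of $\{(h(x^1),\dots,h(x^m))\mid h\in\mathcal F\}$.
  This set is preserved by $[\cG]$, and it is convex since $[\cG]$ contains the coin.
  Suppose that $C\subset\{u\mid\lambda\cdot u\leq r\}$ with $\lambda\in\Lambda(\cG)$.
  By~\eqref{eq:Support} and (i),
  \[
    r\geq\sup_{\ell\in\ext P}\sum_i\lambda_i\ell(x^i)=q\Big(\sum_i\lambda_ix^i\Big)\geq\sum_i\lambda_if(x^i) \enspace .
  \]
  Lemma~\ref{lem:Invariant} now gives $(f(x^1),\dots,f(x^m))\in C$.

  Let $K$ be compact and $\eps>0$.
  Choose the points $x^i$ so that each $x\in K$ satisfies $q(\pm(x-x^i))<\eps$ for some $i$, and then choose $h\in\mathcal F$ within $\eps$ of $f$ at these points.
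  Since $(1,-1)\in\Lambda(\cG)$, both $f$ and $h$ are nonexpansive, whence $|f-h|\leq3\eps$ on $K$.

  The last assertion is the case $V=\R^n$, $q=\sft$, in which $\ext P$ consists of the coordinate functions.
\end{proof}

When arbitrary payments are available, very few classes remain.

\begin{corollary}
  Exactly four closed classes with chance contain all the functions $x_1+r$, $r\in\R$.
  They consist of the affine, the convex, the concave, and all the Shapley functions.
\end{corollary}

\begin{proof}
  These four sets are closed classes.
  Let $\cC$ be any class as in the statement, and let $\lambda\in\Lambda(\cC)$ be nonzero.
  Applying~\eqref{eq:Zero} to $x_1+r$ gives $\sum_i\lambda_i=0$.
  Suppose that $\lambda$ has at least two negative entries.
  In~\eqref{eq:Zero}, give a common value to the vectors with positive weights, and two values $y,z$ to those with negative weights.
  This yields $f(\theta y+(1-\theta)z)\leq\theta f(y)+(1-\theta)f(z)$ for a fixed $\theta\in(0,1)$, so $f$ is convex by continuity.
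  Likewise, two positive entries force concavity.
  By Jensen's inequality and Lemma~\ref{lem:Half}, the condition attached to $\lambda$ is therefore either void or equivalent to convexity, to concavity, or to both.
  Theorem~\ref{thm:Rep} concludes the proof.
\end{proof}

\subsection{Representation of the classes of payment-free functions}

Let $f$ be payment-free, and let $\lambda$ have $a$ positive and $b$ negative entries.
By~\eqref{eq:H}, the weights can be absorbed in the vectors, and~\eqref{eq:Zero} becomes
\begin{equation}
  \tag{$\sN_{a,b}$}
  \sum_{i=1}^ax^i=\sum_{i=1}^by^i\implies\sum_{i=1}^af(x^i)\leq\sum_{i=1}^bf(y^i) \enspace .
\end{equation}
We write $\All$ for the set of payment-free functions, and $\Lin$, $\Conv$, $\Conc$, $\Odd$ for the subsets of linear, convex, concave and odd ones.
For $2\leq k<\infty$, let $\sU_k$ and $\sL_k$ be the subsets defined by $(\sN_{0,k})$ and $(\sN_{k,0})$, respectively.
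Thus $f\in\sU_k$ means that $f(y^1)+\dots+f(y^k)\geq0$ whenever $y^1+\dots+y^k=0$, while $\sL_k$ corresponds to the $k$-ambiguity aversion of~\cite{CFIL22}.
Set $\sU_\infty=\bigcap_k\sU_k$ and $\sL_\infty=\bigcap_k\sL_k$.

We denote by $\vee$ and $\wedge$ the maximum and the minimum of two variables, and by $s_k$ the second largest of $k+1$ variables.
In particular, $s_2$ is the median.

\begin{theorem}
  \label{thm:Post}
  The closed classes with chance contained in $\All$ are
  \[
    \Lin,\quad\Odd,\quad\Conv,\quad\Conc,\quad\sU_k,\quad\sL_k\quad(2\leq k\leq\infty),\quad\All \enspace .
  \]
  They are pairwise distinct, and
  \begin{gather*}
    \Lin=[\emptyset],\qquad\Odd=[s_2],\qquad\Conv=[\vee],\qquad\All=[\vee,\wedge],\\
    \sU_\infty=[x_1\vee(x_2\wedge x_3)],\qquad\sU_k=[\vee,s_k]\quad(2\leq k<\infty) \enspace .
  \end{gather*}
  Generators of $\Conc$ and $\sL_k$ are obtained by the duality $f\mapsto-f(-\,\cdot)$.
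\end{theorem}

\begin{proof}
  Let $\cG\subset\All$, and let $D$ be the set of pairs $(a,b)$ such that $(\sN_{a,b})$ holds on $\cG$.
  Since $\All$ is a closed class with chance, Theorem~\ref{thm:Rep} shows that $[\cG]$ is the set of payment-free functions satisfying $(\sN_{a,b})$ for all $(a,b)\in D$.
  The set $D$ contains $(1,1)$, and it is a lower set, because vectors in $(\sN_{a,b})$ can be set to zero.
  There are four cases.

  If $D$ contains neither $(0,2)$ nor $(2,0)$, then $D=\{0,1\}^2$ and $[\cG]=\All$.

  If $D$ contains both, then $[\cG]\subset\Odd$.
  An odd function satisfies $(\sN_{a,b})$ whenever $a+b\leq2$.
  When $a+b=3$, this condition says that it is subadditive, hence additive by a change of signs, hence linear.
  So $[\cG]$ is $\Odd$ or $\Lin$.

  If $D$ contains $(0,2)$ but not $(2,0)$, then $a\leq1$ on $D$.
  Condition $(\sN_{1,2})$ is convexity, and it implies $(\sN_{1,b})$ for all $b$.
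  So $[\cG]=\Conv$ if $(1,2)\in D$.
  Otherwise, the only nontrivial conditions are of the form $(\sN_{0,b})$, and $[\cG]=\sU_k$ with $k=\sup\{b\mid(0,b)\in D\}$.

  The fourth case is dual to the third.

  It remains to compute $D$ for the proposed generators.
  This also shows that all the classes occur and are distinct.
  The function $\vee$ is convex and violates $(\sN_{2,0})$, while $\wedge$ violates $(\sN_{0,2})$.
  The median is odd and nonlinear.
  The function $x_1\vee(x_2\wedge x_3)$ dominates $x_1$, so it satisfies every $(\sN_{0,b})$, but it is neither convex nor odd.
  Finally, let $y^1,\dots,y^k\in\R^{k+1}$ have sum zero.
  Each $y^i$ has at most one coordinate larger than $s_k(y^i)$, so some index $j$ satisfies $y^i_j\leq s_k(y^i)$ for all $i$.
  Summing over $i$, we find that $s_k$ satisfies $(\sN_{0,k})$.
  It violates $(\sN_{0,k+1})$, since it equals $-1$ at each of the $k+1$ vectors $(k+1)e_i-e$, whose sum is zero.
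\end{proof}

The first two cases of the proof give the following criteria.

\begin{corollary}
  \label{coro:Complete}
  Let $\cG\subset\All$.
  Then $[\cG]=\All$ if, and only if, there exist $g,h\in\cG$ and vectors $x,y$ such that
  \[
    g(x)+g(-x)>0>h(y)+h(-y) \enspace .
  \]
  If the elements of $\cG$ are odd and not all linear, then $[\cG]=\Odd$.
\end{corollary}

\begin{remark}
  The classes are ordered by
  \[
    \Lin\subset\Conv\subset\sU_\infty\subset\dots\subset\sU_3\subset\sU_2\subset\All \enspace ,
  \]
  by the dual chain, and by $\Lin\subset\Odd=\sU_2\cap\sL_2$.
  This is the diagram of Post's classes of nonconstant monotone Boolean functions~\cite{Pos41}, and the generators of Theorem~\ref{thm:Post} restrict on $\{0,1\}$ to generators of those classes.
\end{remark}

\begin{remark}
  Without the coin, there is a continuum of closed classes.
  For $1/2<\theta<1$, let $g_\theta=\theta(x_1\vee x_2)+(1-\theta)(x_1\wedge x_2)$.
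  A function $f$ of two variables composed of copies of $g_\theta$ is described by a complete binary tree with leaves labeled $1$ or $2$.
  Then $f(e_j)$ is the largest probability of reaching label $j$ when all branching probabilities are chosen in $[1-\theta,\theta]$.
  Santha and Vazirani~\cite{SV86} proved that one of these two numbers is at least $\theta$.
  So $\theta$ is the minimum of $f(e_1)\vee f(e_2)$ over the smallest closed class containing $g_\theta$, and these classes are distinct.
\end{remark}

\section{Applications}

By Theorem~\ref{thm:Post}, finding what a model can represent amounts to testing a few inequalities.
We carry this out for three models.

\subsection{Representation by random-turn games}

Consider a game on a finite acyclic directed graph, with terminal payoffs $x_1,\dots,x_n$.
At each nonterminal vertex, either a fair coin selects one of two successors, or the right to select a successor is drawn at random and goes to Max with probability $\theta$.
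The latter move is $r_\theta(y)=\theta\max_jy_j+(1-\theta)\min_jy_j$, in any number of variables.
Let $\mathcal R_\theta$ be the set of limits of the values of these games, seen as functions of $x$.

\begin{corollary}
  We have $\mathcal R_{1/2}=\Odd$.
  For $1/2<\theta<1$, we have $\mathcal R_\theta=\sU_k$ with $k=\lfloor1/(1-\theta)\rfloor$.
\end{corollary}

\begin{proof}
  The function $r_{1/2}$ is odd, and it is nonlinear on $\R^3$, so Corollary~\ref{coro:Complete} applies.
  For $\theta>1/2$, $r_\theta$ is not odd.
  Let $b\geq2$, let $y^1+\dots+y^b=0$, and set $m_i=\sft(y^i)$.
  Then $\sum_im_i\geq0$ and $\min_jy^i_j\geq-\sum_{l\neq i}m_l$, whence
  \[
    \sum_ir_\theta(y^i)\geq\big(1-b(1-\theta)\big)\sum_im_i \enspace .
  \]
  Equality holds for $y^i=e-be_i\in\R^b$, where $m_i=1$.
  So $(\sN_{0,b})$ holds for all these moves exactly when $b(1-\theta)\leq1$, and Theorem~\ref{thm:Post} gives the result.
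\end{proof}

\subsection{Representation of risk measures by nested quantiles}

Let $V=L^\infty(\mathbb P)$ and let $q$ be the essential supremum.
Then $P$ is the set of expectations under finitely additive probabilities that vanish on $\mathbb P$-null sets, and $\mu:V\to\R$ is a \emph{risk measure} if $X\mapsto\mu(-X)$ is nonexpansive.
Fix $0<\alpha<1/2$.
The value at risk of $n$ equally likely losses is
\[
  v_\alpha(x)=\min\big\{r\in\R\mid\#\{j\mid x_j>r\}\leq\alpha n\big\} \enspace .
\]
Call a risk measure \emph{nested} if it is obtained from expected losses $X\mapsto\ell(-X)$, $\ell\in P$, by finitely many averages and applications of the functions $v_\alpha$.

\begin{corollary}
  Let $k$ be the largest integer less than $1/\alpha$.
  A risk measure $\mu$ is a uniform limit of nested ones on every compact set if, and only if, it is positively homogeneous and $\mu(X_1)+\dots+\mu(X_k)\geq0$ whenever $X_1+\dots+X_k=0$.
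\end{corollary}

\begin{proof}
  We use the union bound for quantiles, as in~\cite{ELW18}.
  Since $k\alpha<1$, any $y^1,\dots,y^k\in\R^n$ admit an index $j$ such that $y^i_j\leq v_\alpha(y^i)$ for all $i$.
  Hence $v_\alpha\in\sU_k$.
  Moreover, $v_\alpha=\vee$ for $n=2$ and $v_\alpha=s_k$ for $n=k+1$.
  So these functions generate $\sU_k$, and the nontrivial conditions they satisfy are the $(\sN_{0,b})$ with $b\leq k$.
  Positive homogeneity of $\mu$ is clearly necessary.
  When it holds, Lemma~\ref{lem:Half} reduces condition (i) of Theorem~\ref{thm:Rep} to the stated inequality.
\end{proof}

\subsection{Approximation by $p$-harmonic measure}

Fix $1<p<\infty$ with $p\neq2$, and let $H=\R\times(0,\infty)$.
A function is \emph{$p$-harmonic} if it is a continuous weak solution of $\operatorname{div}(|\nabla u|^{p-2}\nabla u)=0$.
The \emph{$p$-harmonic measure} $\omega_p(z,E)$ of $E\subset\R$ at $z\in H$ is the infimum of $v(z)$ over the nonnegative $p$-superharmonic functions $v$ on $H$ whose lower limit is at least $1$ at each point of $E$.

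We use the following standard facts, see~\cite{HKM93,Tol84} and the summary in~\cite[Sect.~2]{ALV20}.
The equation is invariant under translations, dilations and the maps $u\mapsto au+b$.
The comparison principle holds in bounded domains, as do Harnack's inequality and the strong maximum principle.
The Dirichlet problem with continuous data is solvable in half-disks.
A bounded $p$-harmonic function on $H$ satisfies
\begin{equation}
  \label{eq:Grad}
  |\nabla u(s,t)|\leq\gamma_p\,t^{-1}\sup|u| \enspace ,
\end{equation}
with a constant $\gamma_p$ depending only on $p$.
A uniformly bounded sequence of $p$-harmonic functions on $H$, or on half-disks exhausting $H$, has a subsequence converging locally uniformly to a $p$-harmonic function.
This convergence holds up to the boundary on any open interval where the boundary values are continuous and converge uniformly.

By a \emph{solution} we mean a bounded continuous function on $\overline H$ that is $p$-harmonic in $H$.
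Functions on $\T=\R/\mathbb Z$ are identified with $1$-periodic functions.
The hypothesis $p\neq2$ enters only through the following result, due to Wolff~\cite[Lemma~1]{Wol07} for $p>2$ and to Lewis~\cite{Lew88} for $p<2$:
\begin{itemize}
  \item[(\textsf W)] there is a solution $u$, $1$-periodic in $s$, such that $u(s,t)\to0$ as $t\to\infty$ and $\int_0^1u(s,0)\,ds\neq0$.
\end{itemize}
The next two lemmas are variants of tools from~\cite{Wol07,LMW05}, proved here in the form we need.

\begin{lemma}
  \label{lem:M}
  Each $\varphi\in C(\T)$ is the boundary value of a unique solution $u_\varphi$.
  This solution is periodic and depends monotonically on $\varphi$.
  It lies below every nonnegative $p$-superharmonic function whose lower limits on $\R$ are at least $\varphi$.
  There is a number $M(\varphi)$ such that
  \begin{equation}
    \label{eq:Limit}
    |u_\varphi(s,t)-M(\varphi)|\leq\gamma_p\|\varphi\|/t \enspace .
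  \end{equation}
\end{lemma}

\begin{proof}
  Let $u,v$ be periodic solutions with $u\leq v$ on $\R$, and let $\eps>0$.
  Let $\eta$ equal $1$ on $[0,T]$, vanish on $[2T,\infty)$, and be affine in between.
  The function $\eta(t)(u-v-\eps)_+$ has compact support in $\T\times(0,\infty)$.
  Testing both equations with it and using~\eqref{eq:Grad}, we get
  \[
    \int_{\{u>v+\eps,\;t<T\}}\big(|\nabla u|^{p-2}\nabla u-|\nabla v|^{p-2}\nabla v\big)\cdot(\nabla u-\nabla v)=O(T^{1-p}) \enspace .
  \]
  The integrand is positive wherever $\nabla u\neq\nabla v$.
  Letting $T\to\infty$, we see that $(u-v-\eps)_+$ is constant, hence zero.
  So $u\leq v$.

  Let $B\geq\|\varphi\|$.
  Solve the Dirichlet problem in the half-disk of radius $R$, with data $B$ on the arc and $\varphi(s)+(B-\varphi(s))(|s|-R+1)_+$ on the diameter.
  A limit point as $R\to\infty$ is a solution with boundary value $\varphi$.
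  By comparison, it is the largest such solution with values in $[-B,B]$, and so it is periodic.
  Replacing $B$ by $-B$ gives the smallest one, which is also periodic.
  By comparison in the half-disks, the latter lies below the $p$-superharmonic functions of the statement.
  The first paragraph shows that these two solutions coincide.
  As $B$ is arbitrary, uniqueness follows, and so does monotonicity.

  By~\eqref{eq:Grad}, the range of $u_\varphi(\cdot,t)$ is an interval of length at most $\gamma_p\|\varphi\|/t$.
  Comparison with constants above height $t$ shows that these intervals decrease with $t$.
  Their common point is $M(\varphi)$.
\end{proof}

It follows that $M$ is monotone and translation invariant, and that
\[
  M(a\varphi+b)=aM(\varphi)+b\quad(a,b\in\R),\qquad M(\varphi)=M(u_\varphi(\cdot,t))\quad(t>0) \enspace .
\]
In particular, $M$ is nonexpansive in the sup-norm.
By the strong maximum principle, $M(\varphi)>0$ when $\varphi\geq0$ is not identically zero.

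\begin{lemma}
  \label{lem:Scales}
  \begin{itemize}
    \item[(i)] Let $\Phi\in C(\T^2)$, $\varphi_N(s)=\Phi(s,Ns)$ and $\bar\Phi(s)=M(\Phi(s,\cdot))$.
    Then $M(\varphi_N)\to M(\bar\Phi)$ as the integer $N$ tends to infinity.
    \item[(ii)] Let $\varphi\in C(\T)$, $B\in\R$, $\eps>0$, and let $S\subset\T$ be finite.
    There is $\psi\in C(\T)$ such that $\psi\geq\varphi$, $\psi\geq B$ near $S$, and $M(\psi)\leq M(\varphi)+\eps$.
  \end{itemize}
\end{lemma}

\begin{proof}
  (i) Fix $T>0$.
  Let $\delta_N$ be the maximum of $|u_{\varphi_N}(s,T/N)-\bar\Phi(s)|$, attained at $s_N$.
  Then $|M(\varphi_N)-M(\bar\Phi)|\leq\delta_N$.
  Pass to a subsequence along which $\delta_N$ tends to its upper limit and $(s_N,Ns_N)\to(s_*,\sigma_*)$ in $\T^2$.
  The solutions $(\sigma,t)\mapsto u_{\varphi_N}(s_N+\sigma/N,t/N)$ are uniformly bounded, and their boundary values converge locally uniformly to $\varphi_*:=\Phi(s_*,\sigma_*+\cdot)$.
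  By compactness and uniqueness, they converge to $u_{\varphi_*}$.
  Evaluating at $(0,T)$ and using~\eqref{eq:Limit}, we obtain
  \[
    \limsup_N\delta_N=|u_{\varphi_*}(0,T)-M(\varphi_*)|\leq\gamma_p\|\Phi\|/T \enspace .
  \]
  Since $T$ is arbitrary, (i) follows.

  (ii) Take uniformly bounded functions $\psi_k\in C(\T)$ with $\psi_k\geq\varphi$, $\psi_k\geq B$ near $S$, and $\psi_k=\varphi$ at distance at least $1/k$ from $S$.
  A subsequence of $u_{\psi_k}$ converges to a bounded $p$-harmonic function $u\geq u_\varphi$ with boundary value $\varphi$ outside $S$.
  By~\eqref{eq:Limit}, it suffices to prove that $u=u_\varphi$.
  This follows from uniqueness once we know that $u$ has the limit $\varphi(s_0)$ at $z_0=(s_0,0)$ for each $s_0\in S$.

  Let $a$ be the upper limit of $u$ at $z_0$, and take $z_i\to z_0$ in $H$ with $u(z_i)\to a$.
  A subsequence of the functions $z\mapsto u(z_0+|z_i-z_0|z)$ converges locally uniformly on $\overline H\setminus\{0\}$.
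  The limit $w$ is $p$-harmonic in $H$, is at most $a$, equals $\varphi(s_0)$ on the boundary, and takes the value $a$ at a point of modulus one.
  Either this point is on the boundary, or $w$ is constant by the strong maximum principle.
  In both cases $a=\varphi(s_0)$.
  Since $u\geq u_\varphi$, the lower limit is $\varphi(s_0)$ too.
\end{proof}

For a bounded function $\phi$ on $\T$, set
\[
  \overline M(\phi)=\inf\{M(\psi)\mid\psi\in C(\T),\ \psi\geq\phi\},\qquad\underline M(\phi)=-\overline M(-\phi)\leq\overline M(\phi) \enspace .
\]
A \emph{coloring} is a map $c:\T\to\{1,\dots,n\}$ with finitely many discontinuities.
For $x\in\R^n$, we write $x_c$ for the boundary payoff $s\mapsto x_{c(s)}$.

\begin{theorem}
  \label{thm:pHarm}
  Let $p\neq2$.
  A function $f:\R^n\to\R$ is odd and payment-free if, and only if, for every $\eps>0$ there is a coloring $c$ such that
  \[
    f(x)-\eps\|x\|\leq\underline M(x_c)\leq\overline M(x_c)\leq f(x)+\eps\|x\| \enspace , \quad \forall x\in\R^n \enspace .
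  \]
\end{theorem}

\begin{proof}
  The function $f_c(x):=\overline M(x_c)$ is payment-free and $\underline M(x_c)=-f_c(-x)$, so the condition is sufficient.

  Let $\cP$ be the set of $f\in\Odd$ such that, for every finite set $X$ and every $\eps>0$, some coloring satisfies $f_c<f+\eps$ on $X$.
  Taking for $X$ a fine net of the unit sphere, we get the last inequality of the theorem for such an $f$, and the first one follows by replacing $x$ with $-x$.
  So we must show that $\cP=\Odd$.
  By Corollary~\ref{coro:Complete}, it is enough to check that $\cP$ is a closed class, has chance, and contains a nonlinear function.

  \emph{Step 1: $\cP$ is a closed class.}
  It is stable under limits, and constant colorings give the coordinate functions.
  Stability under composition results from the following claim.
  Given a coloring $c_0$ with $k$ colors, functions $g_1,\dots,g_k\in\cP$ on $\R^n$, a finite set $X\subset\R^n$ and $\eps>0$, there is a coloring $c$ such that
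  \begin{equation}
    \label{eq:Glue}
    f_c(x)\leq f_{c_0}(g_1(x),\dots,g_k(x))+3\eps \enspace , \quad \forall x\in X \enspace .
  \end{equation}
  To prove it, choose colorings $c_l$ with $f_{c_l}<g_l+\eps$ on $X$, and set $c^N(s)=c_{c_0(s)}(Ns)$.
  Fix $x\in X$ and let $y_l=g_l(x)$.
  Take $\psi_l\in C(\T)$ with $\psi_l\geq x_{c_l}$ and $M(\psi_l)\leq y_l+\eps$.
  Let $S$ be the set of discontinuities of $c_0$.
  By Lemma~\ref{lem:Scales}(ii), there is a continuous $\psi\geq y_{c_0}$ such that $M(\psi)\leq f_{c_0}(y)+\eps$ and $\psi\geq\|x\|$ on a neighborhood $U$ of $S$.
  Let $\chi:\T\to[0,1]$ be continuous, equal to $1$ near $S$ and to $0$ outside $U$.
  The function
  \[
    \Phi(s,\sigma)=\chi(s)\|x\|+(1-\chi(s))\,\psi_{c_0(s)}(\sigma)
  \]
  is continuous, and $\Phi(s,Ns)\geq x_{c^N}(s)$.
  Moreover,
  \[
    \bar\Phi(s)=\chi(s)\|x\|+(1-\chi(s))M(\psi_{c_0(s)})\leq\psi(s)+\eps \enspace .
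  \]
  Lemma~\ref{lem:Scales}(i) gives $\limsup_Nf_{c^N}(x)\leq f_{c_0}(y)+2\eps$.
  As $X$ is finite, $c=c^N$ satisfies~\eqref{eq:Glue} for large $N$.

  \emph{Step 2: $\cP$ has chance.}
  For $0<\tau<1$, let $\beta(\tau)=\overline M(\mathbf 1_{[0,\tau]})$.
  This function is nondecreasing, and it takes values in $(0,1)$ by the strict positivity of $M$.
  If $\tau'<\tau$, a translate of $[0,\tau']$ lies in $(0,\tau)$, so $\beta(\tau')\leq\underline M(\mathbf 1_{[0,\tau]})$.
  At a continuity point $\tau$ of $\beta$, we thus have $\underline M(\mathbf 1_{[0,\tau]})=\beta(\tau)$.
  Give color $1$ to $[0,\tau]$ and color $2$ to the rest.
  Then $f_c(\pm e_1)=\pm\beta(\tau)$, so $f_c(x)=\beta(\tau)x_1+(1-\beta(\tau))x_2$, and this function belongs to $\cP$.
  The set of $\theta\in[0,1]$ such that $\theta x_1+(1-\theta)x_2\in\cP$ is closed and contains $0$ and $1$.
  By composition with $f_c$, it has a point strictly between any two of its points.
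  Hence it equals $[0,1]$.

  \emph{Step 3: $\cP\neq\Lin$.}
  If $M$ were additive, it would be a translation invariant probability measure on $\T$, that is, Lebesgue measure.
  This contradicts (\textsf W).
  So $M(\varphi_1+\varphi_2)\neq M(\varphi_1)+M(\varphi_2)$ for some $\varphi_1,\varphi_2\in C(\T)$.
  After applying a common increasing affine map, we may assume that both take values in $[0,1/2]$.
  Set $\varphi_3=1-\varphi_1-\varphi_2$ and $f(x)=M(\sum_jx_j\varphi_j)$ for $x\in\R^3$.
  Then $f\in\Odd\setminus\Lin$.

  Given $X$ and $\eps$, let $c_0$ cut $\T$ into short arcs of distinct colors, and pick a point $\sigma_l$ in the $l$th arc.
  The linear functions $g_l(x)=\sum_jx_j\varphi_j(\sigma_l)$ belong to $\cP$ by Step~2.
  If the arcs are short enough, then $g_{c_0(s)}(x)\leq\sum_jx_j\varphi_j(s)+\eps$ for all $s\in\T$ and $x\in X$.
  The right-hand side of~\eqref{eq:Glue} is then at most $f(x)+4\eps$.
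  Hence $f\in\cP$.
\end{proof}

A \emph{self-dual capacity} on $\{1,\dots,n\}$ is a nondecreasing set function $\nu$ such that $\nu(\emptyset)=0$ and $\nu(A)+\nu(A^c)=1$ for all $A$.

\begin{corollary}
  \label{coro:Capacity}
  Let $p\neq2$, let $\nu$ be a self-dual capacity on $\{1,\dots,n\}$, and let $\eps>0$.
  There is a partition of $\R$ into sets $E_1,\dots,E_n$, each a locally finite union of intervals, such that
  \[
    \Big|\,\omega_p\Big(z,\bigcup_{j\in A}E_j\Big)-\nu(A)\Big|\leq\eps
  \]
  for all $A\subset\{1,\dots,n\}$ and all $z\in\R\times[1,\infty)$.
\end{corollary}

\begin{proof}
  The Choquet integral
  \[
    f(x)=\min_jx_j+\int_{\min_jx_j}^{\max_jx_j}\nu(\{j\mid x_j>r\})\,dr
  \]
  is payment-free, satisfies $f(\mathbf 1_A)=\nu(A)$, and is odd because $\nu$ is self-dual.
  Apply Theorem~\ref{thm:pHarm} with accuracy $\eps/3$, and set $E_j=c^{-1}(j)\subset\R$.
  For $E=\bigcup_{j\in A}E_j$, there are $\varphi,\psi\in C(\T)$ with $\varphi\leq\mathbf 1_E\leq\psi$ and with $M(\varphi)$, $M(\psi)$ within $\eps/2$ of $\nu(A)$.
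  Lemma~\ref{lem:M} gives $u_\varphi\leq\omega_p(\cdot,E)\leq u_\psi$.
  By~\eqref{eq:Limit}, the required estimates hold above some height $T$, and we dilate the partition by $1/T$.
\end{proof}

Applying Theorem~\ref{thm:pHarm} to the median, and summing a gap series in the manner of~\cite{Wol07,LMW05}, we bring the number of null sets in~\cite{LMW05} down to three.

\begin{corollary}
  \label{coro:Three}
  Let $p\neq2$.
  There are three nonnegative $p$-harmonic functions on $H$ such that, at every point of $\R$, at least one of them tends to $+\infty$.
  In particular, $\R$ is the union of three Borel sets of $p$-harmonic measure zero.
\end{corollary}

\begin{proof}
  The median vanishes at $e_1,e_2,e_3$.
  For each $m\geq1$, Theorem~\ref{thm:pHarm} thus provides nonnegative functions $\psi^m_1,\psi^m_2,\psi^m_3\in C(\T)$ with $\sum_j\psi^m_j\geq1$ and $M(\psi^m_j)<2^{-m}$.
  Lemma~\ref{lem:Scales}(i), applied to $\Phi(s,\sigma)=\varphi(s)+\psi(\sigma)$, shows that $M(\varphi+\psi(N\,\cdot))\to M(\varphi)+M(\psi)$.
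  We can therefore choose integers $N_1,N_2,\dots$ inductively so that
  \[
    \varphi^m_j(s):=\sum_{i=1}^m\psi^i_j(N_is)\quad\text{satisfies}\quad M(\varphi^m_j)<1-2^{-m} \enspace , \quad j=1,2,3 \enspace .
  \]
  The nonnegative solutions $u_{\varphi^m_j}$ increase with $m$, and their minima on $[0,1]\times\{1\}$ are at most $M(\varphi^m_j)<1$.
  By Harnack's inequality, they converge to a $p$-harmonic function $v_j$.

  Let $E_j=\{s\in\R\mid\lim_m\varphi^m_j(s)=+\infty\}$.
  These three Borel sets cover $\R$, since $\sum_j\varphi^m_j\geq m$.
  The inequalities $v_j\geq u_{\varphi^m_j}$ show that $v_j$ tends to $+\infty$ at every point of $E_j$.
  Hence $\omega_p(\cdot,E_j)\leq\eps v_j$ for every $\eps>0$.
\end{proof}

\begin{remark}
  The argument has no analogue with two sets, since an odd payment-free function of two variables satisfies $f(e_1)+f(e_2)=1$.
  Note also that the proof of Theorem~\ref{thm:Rep} proceeds by duality, so it gives no bound on the size of the approximating games or colorings.
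\end{remark}

\begin{thebibliography}{LLPSU99}

\bibitem[AGH18]{AGH18}
M.~Akian, S.~Gaubert, and A.~Hochart, \emph{Minimax representation of nonexpansive functions and application to zero-sum recursive games}, J. Convex Anal. \textbf{25} (2018); arXiv:1605.04518.

\bibitem[ALG19]{ALG19}
C.~Anil, J.~Lucas, and R.~Grosse, \emph{Sorting out Lipschitz function approximation}, Proc. 36th International Conference on Machine Learning, 2019.

\bibitem[ALV20]{ALV20}
M.~Akman, J.~Lewis, and A.~Vogel, \emph{On a theorem of Wolff revisited}, arXiv:2002.04677, 2020.

\bibitem[BKKR69]{BKKR69}
V.~G. Bodnarchuk, L.~A. Kaluzhnin, V.~N. Kotov, and B.~A. Romov, \emph{Galois theory for Post algebras. I, II}, Kibernetika (1969), nos.~3 and~5.

\bibitem[CFIL22]{CFIL22}
M.~Chandrasekher, M.~Frick, R.~Iijima, and Y.~Le~Yaouanq, \emph{Dual-self representations of ambiguity preferences}, Econometrica \textbf{90} (2022).

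\bibitem[ELW18]{ELW18}
P.~Embrechts, H.~Liu, and R.~Wang, \emph{Quantile-based risk sharing}, Oper. Res. \textbf{66} (2018).

\bibitem[Eve57]{Eve57}
H.~Everett, \emph{Recursive games}, Contributions to the Theory of Games III, Ann. of Math. Studies, vol.~39, Princeton Univ. Press, 1957.

\bibitem[Gei68]{Gei68}
D.~Geiger, \emph{Closed systems of functions and predicates}, Pacific J. Math. \textbf{27} (1968).

\bibitem[HKM93]{HKM93}
J.~Heinonen, T.~Kilpel\"ainen, and O.~Martio, \emph{Nonlinear potential theory of degenerate elliptic equations}, Oxford Univ. Press, 1993.

\bibitem[Kol92]{Kol92}
V.~N. Kolokoltsov, \emph{On linear, additive, and homogeneous operators in idempotent analysis}, Idempotent Analysis, Adv. Soviet Math., vol.~13, Amer. Math. Soc., 1992.

\bibitem[Lew88]{Lew88}
J.~L. Lewis, \emph{Note on a theorem of Wolff}, Holomorphic Functions and Moduli I, Math. Sci. Res. Inst. Publ., vol.~10, Springer, 1988.

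\bibitem[LLPSU99]{LLPSU99}
A.~J. Lazarus, D.~E. Loeb, J.~G. Propp, W.~R. Stromquist, and D.~H. Ullman, \emph{Combinatorial games under auction play}, Games Econom. Behav. \textbf{27} (1999).

\bibitem[LMW05]{LMW05}
J.~G. Llorente, J.~J. Manfredi, and J.-M. Wu, \emph{$p$-harmonic measure is not additive on null sets}, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) \textbf{4} (2005), 357--373.

\bibitem[Pos41]{Pos41}
E.~L. Post, \emph{The two-valued iterative systems of mathematical logic}, Ann. of Math. Studies, vol.~5, Princeton Univ. Press, 1941.

\bibitem[PS08]{PS08}
Y.~Peres and S.~Sheffield, \emph{Tug-of-war with noise: a game-theoretic view of the $p$-Laplacian}, Duke Math. J. \textbf{145} (2008).

\bibitem[PSSW09]{PSSW09}
Y.~Peres, O.~Schramm, S.~Sheffield, and D.~B. Wilson, \emph{Tug-of-war and the infinity Laplacian}, J. Amer. Math. Soc. \textbf{22} (2009).

\bibitem[Roc70]{Roc70}
R.~T. Rockafellar, \emph{Convex analysis}, Princeton Univ. Press, 1970.

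\bibitem[SV86]{SV86}
M.~Santha and U.~V. Vazirani, \emph{Generating quasi-random sequences from semi-random sources}, J. Comput. System Sci. \textbf{33} (1986).

\bibitem[Tol84]{Tol84}
P.~Tolksdorf, \emph{Regularity for a more general class of quasilinear elliptic equations}, J. Differential Equations \textbf{51} (1984).

\bibitem[Wol07]{Wol07}
T.~H. Wolff, \emph{Gap series constructions for the $p$-Laplacian}, J. Anal. Math. \textbf{102} (2007).

\end{thebibliography}

\end{document}
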